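# The Exact Error Floor of Class-wise Byzantine-Robust Learning under Arbitrary Label Skew

Claude

*Autonomous unpublished manuscript*

***Abstract*—Class-wise gradient decomposition (DeSGD, Xu et al.) protects distributed training on label-skewed data. Its guarantee needs an honest majority inside every class, and it leaves an error proportional to the gradient noise. We remove both limitations. Let ρ be the largest fraction of classes whose honest holders all lie in one set of f workers, where f is the number of attackers, and let ζ bound the inter-class deviation. For every label pattern with ρ ≤ 1/2, we show that the limiting squared gradient norm ζ²ρ²/(1−ρ)² is attainable and that it is optimal, including its constant. We also find the exact floor when only a p-th moment of the deviation is bounded: for all p ≥ 1 if ρ ≤ 1/2, and for all ρ < 1 if p ≤ 2. Attackers may claim any classes, and honest gradients need only have bounded variance. Under the assumptions of DeSGD the floor is zero, and the leading term of our rate is optimal even for a system without attackers.**

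***Index Terms*—Byzantine Robustness, Label Skew, Non-Convex Optimization, Minimax Error**

## I. Introduction

When workers hold different labels, their gradients disagree even if all of them are honest, and an attacker can hide in this disagreement. Xu, Yan, Zheng and Huang [1] proposed DeSGD, which requests the gradients of K out of C classes per round and aggregates each class separately. They assume that every class has at least m > f honest holders. For an aggregator with resilience coefficient λ and step size η ≤ 1/(4L), their Theorem 1 states

$$\frac1T\sum_{t}\mathbb E\|\nabla F(x_t)\|^2\le\frac{4\Delta}{\eta T}+4\eta L\left[\frac{(C-K)\zeta^2}{(C-1)K}+\Big(2\lambda+\frac1m\Big)\sigma^2\right]+4\lambda\sigma^2. \tag{1}$$

Here Δ is the initial optimality gap, L the smoothness constant and σ² the intra-class variance. The last term never vanishes. The majority assumption is also demanding, because an attacker can claim every class while an honest worker holds only a few.

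Several lines of work address parts of this problem. On homogeneous data with n workers, momentum removes the noise floor and gives the leading term $\sqrt{L\Delta\sigma^2(1+f)/(nT)}$ [2]; see [3] for a sharper dependence on f under bounded noise. On heterogeneous data, worker-level aggregation has a floor of order f/n times the worker-level heterogeneity [4]–[7]. The rates in [6] are near-optimal among methods that see the messages only through a robust aggregator. The attack-free rate is reached in [8] for homogeneous honest data, when corrupted machines sample from fixed contaminating distributions. BOBA [9] exploits label skew with the help of clean server data. Redundant training [10]–[12] compares copies of the same gradient, but the server assigns the data and honest copies are identical. For redundant cost functions, [13] determines the attainable accuracy within a factor of two. We know of no exact floor for self-declared label patterns with noisy gradients.

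In this work, we determine that floor. We aggregate all classes jointly, so that a worker contradicted in one class loses credibility in all of them. The main new tool is a dimension-free ball intersection lemma (Lemma 1), which gives the sharp constant. To make noisy reports comparable, we first pass them all through one common linear filter. Theorem 1 gives the convergence bound, and Theorem 2 gives matching lower bounds.

Cross-checking workers through an agreement graph is due to [12]. Limiting the cumulative influence of fixed attackers appears in [3], [14], and learning worker weights appears in [15]. Other borrowed tools are credited where they are used.

## II. Problem Setup

### A. Threat Model

There is a trusted server and n workers. A fixed, unknown set of at most f workers is corrupted, and the others form the honest set $\mathcal H$. The adversary knows the algorithm and sees all honest messages up to and including the current round.

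Before training, each worker declares its classes. Honest declarations are true, and corrupted ones are arbitrary. Let $\mathcal N_c$ be the set of workers declaring class c, and put

$$\mathcal H_c=\mathcal N_c\cap\mathcal H,\qquad n_c=|\mathcal H_c|\ge1,\qquad M=\sum_c|\mathcal N_c|,\qquad \frac1{\bar m}=\frac1C\sum_c\frac1{n_c}.$$

We call $(\mathcal H_c)_c$ the *label pattern*. Its *exposure* ρ is defined by

$$u=\max_{S\subseteq\mathcal H,\ |S|\le f}\big|\{c:\mathcal H_c\subseteq S\}\big|,\qquad \rho=\frac uC. \tag{2}$$

The majority assumption of [1] is exactly the condition ρ = 0. The server is given f and u, but not the pattern. If it has only an upper bound on u, our guarantees hold with that bound in place of u. For ρ = 0, Section III-D dispenses with knowledge of f.

### B. Problem Formulation

We minimize $F=\frac1C\sum_cF_c$ over $\mathbb R^d$, where $F_c$ is the loss of class c. This is the objective for which the uniform class selection analyzed in [1] is unbiased.

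In one *round*, the server broadcasts a point x and at most K ≤ C classes. For each requested class c, every worker in $\mathcal N_c$ returns a vector. An honest worker returns a stochastic gradient of $F_c$ at x, computed from a fresh independent sample. The budget is T rounds.

Write $\mathbb E_c$ for the uniform average over classes, and fix $p\in[1,\infty]$. For a tuple $y=(y_1,\dots,y_C)$ of vectors, define

$$\mu(y)=\mathbb E_c\,y_c,\qquad \operatorname{dev}(y)=\big(\mathbb E_c\|y_c-\mu(y)\|^p\big)^{1/p},$$

with a maximum over c when p = ∞. The floor is governed by

$$\phi_p(\rho)=\Big(1-\rho+\rho\big(\tfrac{1-\rho}{\rho}\big)^p\Big)^{-1/p},\qquad\phi_p(0)=0, \tag{3}$$

which is nondecreasing in ρ. In particular, $\phi_2(\rho)=\sqrt{\rho/(1-\rho)}$ and $\phi_\infty(\rho)=\min\{1,\rho/(1-\rho)\}$. We call (p, ρ) *admissible* if ρ ≤ 1/2, or if p ≤ 2 and ρ < 1.

## III. The Proposed Framework

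Each step of our method first makes the honest holders of a class agree exactly, and then aggregates across classes. All extra work is done by the server.

### A. Denoised Class-wise Gradient

A *sweep* requests every class once and takes ⌈C/K⌉ rounds. At step t, the server runs 2B sweeps at $x_t$, where B = Jb. The parameters are fixed in Section III-C.

For each of the M declared pairs (c, i), average the first B replies and project the average onto the ball of radius τ about the origin. These vectors are the columns of $Z_t\in\mathbb R^{d\times M}$. For any sequence $h=(h_s)$ of vectors, define

$$A_t=\nu I+\sum_{s\le t}Z_s^\top Z_s,\qquad \mathcal R_t(h)=Z_tA_t^{-1}\sum_{s\le t}Z_s^\top h_s,\qquad \kappa_t=\|Z_tA_t^{-1}Z_t^\top\|_{\rm op}. \tag{4}$$

Thus $\mathcal R_t$ is a sequential ridge regression [16] whose features are the workers' own reports.

The *medoid* of a list of points is the member that is the center of the smallest ball containing more than half of the list [19]. If more than half of the list lies within s of a point a, then the medoid lies within 3s of a. Indeed, its ball has radius at most 2s and contains one of those points.

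The last B sweeps are processed as follows.

1. For each pair (c, i), split the replies into J consecutive groups of size b, with means $h^\ell_{t,c,i}$ for $\ell\in[J]$.
2. For each pair, take the medoid of the J vectors $\mathcal R_t\big((h^\ell_{s,c,i})_s\big)$.
3. In each class, link two medoids if they are within distance $2e_t$. Replace all medoids in a connected component by one of them.

The result is a *table* $(y_{c,i})$, with one vector for each declared pair.

### B. Robust Aggregation Across Classes

A table is *clean* if, in each class c, all honest holders have the same entry $y_c^{\mathcal H}$.

**Definition 1 (φ-resilient rule).** A map from tables to vectors is φ-resilient if its output v on every clean table satisfies
$$\|v-\mu(y^{\mathcal H})\|\le\phi\operatorname{dev}(y^{\mathcal H}).$$

The optimal rule rests on the following geometric fact.

**Lemma 1.** *Let (p, ρ) be admissible. Suppose that any two of the finitely many tuples $y^j$ differ in at most ρC classes. Then the closed balls with centers $\mu(y^j)$ and radii $\phi_p(\rho)\operatorname{dev}(y^j)$ have a common point.*

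*Proof.* The case ρ = 0 is trivial, so let ρ > 0. Write $\phi=\phi_p(\rho)$, $\mu_j=\mu(y^j)$ and $\zeta_j=\operatorname{dev}(y^j)$, and let q be the exponent conjugate to p.

As in the classical proofs of the theorems of Jung and Kirszbraun, take a minimizer v of $\max_j(\|v-\mu_j\|-\phi\zeta_j)$. Translate so that v = 0, and suppose that the minimum is positive. Every index attaining the maximum then has $R_j:=\|\mu_j\|>\phi\zeta_j$. Put $z_j=\mu_j/R_j$. By first-order optimality, there is a probability vector π on these indices with $\sum_j\pi_jz_j=0$. Discard all other indices. Write $y_c^j=R_jz_j+r_{jc}$, so that $\mathbb E_c\,r_{jc}=0$.

*Cells.* For each class c, partition the indices into cells according to the value of $y^j_c$. For a cell P, let $\pi_P=\sum_{l\in P}\pi_l$ and $s_P=\sum_{l\in P}\pi_lz_l$. Since also $s_P=-\sum_{l\notin P}\pi_lz_l$, we have

$$\|s_P\|\le\min\{\pi_P,1-\pi_P\}. \tag{5}$$

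If P is the cell of j in class c, define

$$\psi_{jc}=(1-\pi_P)z_j+s_P,\qquad \omega_{jc}=\langle\psi_{jc},z_j\rangle=\sum_{l\notin P}\pi_l\big(1-\langle z_j,z_l\rangle\big).$$

The numbers $\pi_l(1-\langle z_j,z_l\rangle)$ are nonnegative and sum to one over all l. Each l is separated from j in at most ρC classes. Hence

$$0\le\omega_{jc}\le1,\qquad\mathbb E_c\,\omega_{jc}\le\rho. \tag{6}$$

Moreover, (5) gives

$$\|\psi_{jc}-\tfrac12z_j\|\le|\tfrac12-\pi_P|+\|s_P\|\le\tfrac12,\quad\text{and so}\quad\|\psi_{jc}\|^2\le\omega_{jc}. \tag{7}$$

*An identity.* Call vectors $\theta_{jc}$ *balanced* if $\sum_{j\in P}\pi_j\theta_{jc}=s_P$ for every class c and every cell P of c. The vectors $\psi_{jc}$ are balanced. Since $y_c^j$ is constant on cells, balanced vectors satisfy $\sum_j\pi_j\langle z_j-\theta_{jc},y^j_c\rangle=0$. Averaging over c gives

$$\sum_j\pi_jR_j\big(1-\mathbb E_c\langle\theta_{jc},z_j\rangle\big)=\sum_j\pi_j\,\mathbb E_c\langle\theta_{jc},r_{jc}\rangle. \tag{8}$$

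*Case p ≤ 2.* Apply (8) with θ = ψ. There is an index j such that, with $w=\mathbb E_c\,\omega_{jc}$ and for every $\beta\in[0,1]$,

$$(1-w)R_j\le\mathbb E_c\langle\psi_{jc},r_{jc}\rangle=\mathbb E_c\langle\psi_{jc}-\beta z_j,r_{jc}\rangle.$$

Here w > 0, since otherwise all $\psi_{jc}$ vanish by (7). Also by (7),

$$\|\psi_{jc}-\beta z_j\|^2\le\omega_{jc}(1-\beta)^2+(1-\omega_{jc})\beta^2.$$

Choose $\beta=w^{p-1}/(w^{p-1}+(1-w)^{p-1})$. For p > 1, Hölder's inequality and the convexity of $t\mapsto t^{q/2}$ give

$$(1-w)R_j\le\zeta_j\big(w(1-\beta)^q+(1-w)\beta^q\big)^{1/q}=\zeta_j\big(w^{1-p}+(1-w)^{1-p}\big)^{-1/p}.$$

For p = 1, the last expression is $\zeta_j/2$ and the bound follows directly from (7). In both cases it equals $(1-w)\phi_p(w)\zeta_j$. As w ≤ ρ, we get $R_j\le\phi\zeta_j$, a contradiction.

*Case p > 2 and ρ ≤ 1/2.* Let $\bar R=\sum_j\pi_jR_j$. Apply (8) with θ = ψ, subtract $z_j/2$ from $\psi_{jc}$ on the right, and use (6) and (7). This gives

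$$2(1-\rho)\bar R\le\sum_j\pi_j\,\mathbb E_c\|r_{jc}\|. \tag{9}$$

Next, put $\Omega_P=\sum_{j\in P}\pi_j\omega_{jc}=\pi_P(1-\pi_P)+\|s_P\|^2$. By (5),

$$\Omega_P-\|s_P\|=(\pi_P-\|s_P\|)(1-\pi_P-\|s_P\|)\ge0.$$

So the vectors $\theta_{jc}=\omega_{jc}s_P/\Omega_P$, taken to be zero if $\Omega_P=0$, are balanced and have norm at most $\omega_{jc}$. For them, (8) gives

$$(1-\rho)\bar R\le\sum_j\pi_j\,\mathbb E_c\big[\omega_{jc}\|r_{jc}\|\big]. \tag{10}$$

If p = ∞, then (6) and (10) yield $\bar R\le\phi\sum_j\pi_j\zeta_j$.

If p < ∞, let $k=(1-\rho)/\rho\ge1$ and $\alpha=k^{p-1}-1\ge0$. Then

$$(1-\rho)(2+\alpha)=1-\rho+\rho k^p=\phi^{-p}.$$

By convexity and (6), we also have $\mathbb E_c(1+\alpha\omega_{jc})^q\le1-\rho+\rho k^p$. Add α times (10) to (9) and apply Hölder's inequality:

$$\phi^{-p}\bar R\le\sum_j\pi_j\,\mathbb E_c\big[(1+\alpha\omega_{jc})\|r_{jc}\|\big]\le\phi^{-p/q}\sum_j\pi_j\zeta_j.$$

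Again $\bar R\le\phi\sum_j\pi_j\zeta_j$. This contradicts $R_j>\phi\zeta_j$. □

We now define the rule. A set G of at least n − f workers is *consistent* if, for every c, the set $G\cap\mathcal N_c$ is nonempty and its members share one entry $y^G_c$. A consistent set G is *central* if $y^G$ differs from $y^{G'}$ in at most u classes for every consistent G′. The *intersection rule* outputs a minimizer of

$$v\mapsto\max_{G\text{ central}}\Big(\|v-\mu(y^G)\|-\phi_p(\rho)\operatorname{dev}(y^G)\Big), \tag{11}$$

and outputs zero if there is no central set.

**Proposition 1.** *If (p, ρ) is admissible, the intersection rule is $\phi_p(\rho)$-resilient.*

*Proof.* On a clean table, $\mathcal H$ is consistent. If G′ is consistent and $y_c^{G'}\ne y_c^{\mathcal H}$, then $\mathcal H_c\subseteq\mathcal H\setminus G'$. This set has at most f members, so $\mathcal H$ is central by (2). Any two central sets give tuples that differ in at most u classes. By Lemma 1, the minimum of (11) is at most zero. □

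### C. Convergence Analysis and Insights

The following is Assumption 1 of [1] when p = ∞, and it is weaker for finite p.

**Assumption 1.** *There are known constants L, Δ, σ > 0 and ζ ≥ 0 such that:*

1. ***Smoothness:*** *∇F is L-Lipschitz, and $F(x_1)-\inf F\le\Delta$.*
2. ***Intra-class noise:*** *an honest reply for class c at x has mean $\nabla F_c(x)$ and variance at most σ².*
3. ***Inter-class deviation:*** *$\operatorname{dev}\big((\nabla F_c(x))_c\big)\le\zeta$ for all x.*

Let $J=\lceil\log_2(MT^2)\rceil$. Choose positive integers b and N such that B = Jb satisfies $2\lceil C/K\rceil BN\le T$. Set

$$\Gamma=\sqrt{8NL\Delta},\qquad\tau=\Gamma+C\zeta+\sigma\sqrt M,\qquad\nu=\frac{N\sigma^2}{2B},$$
$$\Lambda=M\ln\Big(1+\frac{2B\tau^2}{\sigma^2}\Big),\qquad e_t=12\sigma\sqrt{\kappa_t\Lambda/b}.$$

> **Algorithm 1.** For t = 1, …, N:
>
> 1. Run 2B sweeps at $x_t$ and form the table of Section III-A.
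> 2. Apply the aggregation rule, and project its output onto the ball of radius Γ about the origin to get $v_t$.
> 3. Let $\tilde x_{t+1}=x_t-v_t/(2L)$. If $\|\tilde x_{t+1}-x_1\|^2\le2N\Delta/L$, set $x_{t+1}=\tilde x_{t+1}$. Otherwise *reset* to $x_{t+1}=x_1$.
>
> Output $\hat x$, drawn uniformly from $x_1,\dots,x_N$.

**Theorem 1.** *Under Assumption 1, for every label pattern and every attack, Algorithm 1 with a φ-resilient rule satisfies*

$$\mathbb E\|\nabla F(\hat x)\|^2\le\frac{4L\Delta}{N}+(\phi\zeta+\mathcal E)^2, \tag{12}$$

*where*

$$\mathcal E=(1+C\phi)\sqrt{\frac{2\sigma^2}{\bar mCB}}+\frac{12(1+2\phi)(2f+1)\Lambda\sigma}{\sqrt{bN}}+4\sqrt{\frac{L\Delta}T}.$$

*If (p, ρ) is admissible, one may take $\phi=\phi_p(\rho)$.*

*Proof.* Smoothness gives $\|\nabla F(x_1)\|^2\le2L\Delta$. The resets therefore ensure $\|\nabla F(x_t)\|\le\Gamma$, and hence $\|\nabla F_c(x_t)\|\le\Gamma+C\zeta$.

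For a random sequence $(X_t)$, write $\|X\|_*^2=\frac1N\sum_t\mathbb E\|X_t\|^2$. Define

$$a_{t,c}=\mathcal R_t\big((\nabla F_c(x_s))_s\big),\qquad\delta_{t,c}=a_{t,c}-\nabla F_c(x_t),\qquad\bar\delta_t=\mathbb E_c\,\delta_{t,c}.$$

*Step 1: the filter nearly preserves true gradients.* We use the "be the leader" argument [17]. For any sequence h, the vector $w_t=A_t^{-1}\sum_{s\le t}Z_s^\top h_s$ minimizes

$$Q_t(w)=\nu\|w\|^2+\sum_{s\le t}\|Z_sw-h_s\|^2.$$

Thus $\min Q_t\ge\min Q_{t-1}+\|\mathcal R_t(h)-h_t\|^2$. Summing gives, for every w,

$$\sum_t\|\mathcal R_t(h)-h_t\|^2\le Q_N(w). \tag{13}$$

Fix scalars $\alpha_c$ and let $h_t=\sum_c\alpha_c\nabla F_c(x_t)$. Take $w_{c,i}=\alpha_c/n_c$ for $i\in\mathcal H_c$, and zero otherwise.

Given the history before step t, the honest columns of $Z_t$ are independent. Projection does not increase their distance to $\nabla F_c(x_t)$, so each has variance at most σ²/B. If ξ is the noise of such a column before projection, its bias has norm at most

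$$\mathbb E\big(\|\xi\|-\sigma\sqrt M\big)_+\le\frac{\mathbb E\|\xi\|^2}{4\sigma\sqrt M}\le\frac{\sigma}{4B\sqrt M}.$$

Since $\|w\|_1^2\le M\|w\|^2$, it follows that $\mathbb E\|Z_tw-h_t\|^2\le\frac{17}{16}\|w\|^2\sigma^2/B$. By (13) and the linearity of $\mathcal R_t$,

$$\Big\|\sum_c\alpha_c\delta_{\cdot,c}\Big\|_*^2\le\frac{2\sigma^2}B\sum_c\frac{\alpha_c^2}{n_c}.$$

Put $\gamma^2=2\sigma^2/(\bar mCB)$. Taking α uniform, and then equal to each coordinate vector, gives

$$\|\bar\delta\|_*\le\gamma,\qquad\sum_c\|\delta_{\cdot,c}\|_*^2\le C^2\gamma^2. \tag{14}$$

*Step 2: the filter suppresses fresh noise.* We use the log-determinant potential, as in [18]. Since $1-x\le-\ln x$,

$$\kappa_t\le\operatorname{tr}(I-A_t^{-1}A_{t-1})\le\ln\det A_t-\ln\det A_{t-1}.$$

Also $\det A_N\le(\operatorname{tr}A_N/M)^M\le(\nu+N\tau^2)^M$. Hence, on every sample path,

$$\sum_t\kappa_t\le\Lambda,\qquad\text{and so}\qquad\|e\|_*\le\frac{12\Lambda\sigma}{\sqrt{bN}}. \tag{15}$$

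Fix an honest pair (c, i). For $\ell\in[J]$, let

$$V_t^\ell=\sum_{s\le t}Z_s^\top\big(h^\ell_{s,c,i}-\nabla F_c(x_s)\big),\qquad W_t^\ell=(V_t^\ell)^\top A_t^{-1}V_t^\ell+\frac{\sigma^2}b\Big(\Lambda-\sum_{s\le t}\kappa_s\Big).$$

Both terms of $W_t^\ell$ are nonnegative. The ℓ-th filtered vector differs from $a_{t,c}$ by $Z_tA_t^{-1}V_t^\ell$, whose squared norm is at most $\kappa_tW_t^\ell$.

Let $\mathcal F_t$ be the whole history just before the last B sweeps of step t. It determines $Z_t$. Given $\mathcal F_t$, the J new noise vectors are independent and centered, with variance at most σ²/b. Since $A_t^{-1}\preceq A_{t-1}^{-1}$, we get $\mathbb E[W_t^\ell\mid\mathcal F_t]\le W_{t-1}^\ell$. Conditional independence and induction on t then give

$$\mathbb E\prod_{\ell\in I}W_t^\ell\le(\sigma^2\Lambda/b)^{|I|}\qquad\text{for every }I\subseteq[J].$$

Apply Markov's inequality and a union bound over the sets I of size ⌈J/2⌉. The probability that at least half of the $W_t^\ell$ exceed $16\sigma^2\Lambda/b$ is at most $2^J16^{-J/2}=2^{-J}$. Outside this event, the medoid of the pair is within $e_t$ of $a_{t,c}$. So the event $E_t$ that this holds for all honest pairs has probability at least $1-T^{-2}$.

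*Step 3: the aggregation error.* On $E_t$, the honest medoids of each class lie in one component, so the table is clean. A shortest path from that component's representative to an honest medoid has at most f edges. Therefore

$$\|y^{\mathcal H}_c-a_{t,c}\|\le\varepsilon_t:=(2f+1)e_t.$$

Since $\max_c\|\delta_{t,c}-\bar\delta_t\|^2\le\sum_c\|\delta_{t,c}\|^2$, we obtain

$$\|\mu(y^{\mathcal H})-\nabla F(x_t)\|\le\|\bar\delta_t\|+\varepsilon_t,\qquad\operatorname{dev}(y^{\mathcal H})\le\zeta+\Big(\sum_c\|\delta_{t,c}\|^2\Big)^{1/2}+2\varepsilon_t.$$

The final projection does not increase the error, and it keeps the error at most 2Γ in all cases. By resilience,

$$\|v_t-\nabla F(x_t)\|\le\phi\zeta+\|\bar\delta_t\|+\phi\Big(\sum_c\|\delta_{t,c}\|^2\Big)^{1/2}+(1+2\phi)\varepsilon_t+2\Gamma\,\mathbf 1_{E_t^c}.$$

As N ≤ T/2, we have $2\Gamma/T\le4\sqrt{L\Delta/T}$. Minkowski's inequality, (14) and (15) now give

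$$\|v-\nabla F(x)\|_*\le\phi\zeta+\mathcal E. \tag{16}$$

*Step 4: descent.* By smoothness,

$$\|\nabla F(x_t)\|^2-\|v_t-\nabla F(x_t)\|^2\le4L\big(F(x_t)-F(\tilde x_{t+1})\big)-\tfrac12\|v_t\|^2.$$

The resets divide the steps into runs, each starting at $x_1$. Over one run, the right side sums to at most $4L\Delta-\frac12\sum_t\|v_t\|^2$. If the run ends in a reset, then

$$N\sum_t\|v_t\|^2\ge\Big\|\sum_tv_t\Big\|^2>8NL\Delta,$$

so its contribution is negative. The last run contributes at most 4LΔ. Dividing by N and using (16) proves (12). The last claim of the theorem is Proposition 1. □

**Corollary 1.** *Let Assumption 1 hold, let (p, ρ) be admissible, and let $T\ge2J\lceil C/K\rceil$. For suitable b and N, the following hold.*

*(i) With the other parameters fixed,*
$$\mathbb E\|\nabla F(\hat x)\|^2\le\phi_p(\rho)^2\zeta^2+O(T^{-1/3}).$$

*(ii) If ρ = 0, then, with an absolute implied constant,*

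$$\mathbb E\|\nabla F(\hat x)\|^2=O\left(\sqrt{\frac{L\Delta\sigma^2}{\bar mKT}}+\frac{CJ\big(L\Delta+(f+1)^2\Lambda^2\sigma^2\big)}{KT}\right). \tag{17}$$

*Proof.* Let $Q=\lfloor T/(2\lceil C/K\rceil)\rfloor$, so that $Q\ge KT/(8C)$. For B ≤ Q, take $N=\lfloor Q/B\rfloor$, so that NB ≥ Q/2.

For (i), choose B of order $T^{2/3}$. Then J and Λ are O(log T), while 1/N and $\mathcal E$ are $O(T^{-1/3})$.

For (ii), we have φ = 0. Let $B_0=\sigma\sqrt{Q/(\bar mCL\Delta)}$ and $b=\min\{\lceil B_0/J\rceil,\lfloor Q/J\rfloor\}$. Then $\min\{B_0,Q/2\}\le B\le B_0+J$. Since Λ ≥ 1, the right side of (12) is

$$O\Big(\frac{L\Delta(B_0+J)}Q+\frac{\sigma^2}{\bar mCB_0}+\frac{J(f+1)^2\Lambda^2\sigma^2}Q\Big),$$

which gives (17). □

**Remark 1.** *Part (ii) covers the setting of (1). There $\bar m\ge m$, and m may replace $\bar m$ in both the tuning and the bound. The floor 4λσ² disappears, and ζ enters only through a logarithm. The leading term does not depend on f, even for f = m − 1. This is compatible with the lower bound of [6], because our server uses individual messages. Part (i) also covers ρ > 0, where (1) gives no guarantee.*

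**Remark 2.** *The second term of (17) is $O(\log^3T/T)$, but its coefficient grows like $(f+1)^2M^2C/K$. We do not claim that this coefficient, or the exponent 1/3 in part (i), is optimal. For small T, the bound (1) can be smaller than (17).*

### D. Practical Algorithm Design

The filter takes polynomial time and needs to retain only $A_t$ and JM running sums in $\mathbb R^M$. The intersection rule, however, takes time exponential in f. The following *matching rule* takes polynomial time, does not use f, and loses only a constant factor. Its first step is the player elimination technique of [20].

1. Join two workers if their entries differ in a class they both declared. Delete the endpoints of a maximal matching in this graph.
2. Let $\hat y_c$ be the common entry of the surviving holders of c, or zero if there are none.
3. Let z be the medoid of $\hat y_1,\dots,\hat y_C$. Replace the u entries farthest from z by z, and output the average v.

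**Proposition 2.** *For ρ ≤ 1/4 and every p, the matching rule is $24\phi_p(\rho)$-resilient. In particular, (17) is attained in polynomial time without knowledge of f.*

*Proof.* Take a clean table, and write $y=y^{\mathcal H}$ and μ = μ(y). Each matched pair contains a corrupted worker, so at most f honest workers are deleted. By (2), $\hat y_c=y_c$ outside some set U of u classes. If u = 0, the output is μ.

Otherwise, let D be the sum of the u largest values of $\|y_c-\mu\|$. At least $C-2u+1>C/2$ of the $\hat y_c$ lie within D/u of μ, so $\|z-\mu\|\le3D/u$. Hence any u of the numbers $\|y_c-z\|$ sum to at most 4D. If V is the set of replaced classes, then

$$C(v-\mu)=\sum_{c\in U\setminus V}(\hat y_c-z)-\sum_{c\in U\cup V}(y_c-z).$$

We have $|U\setminus V|=|V\setminus U|$, and V contains the entries farthest from z. So the first sum has norm at most $\sum_{c\in V\setminus U}\|y_c-z\|\le4D$. The second has norm at most 8D. By Hölder's inequality,

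$$\|v-\mu\|\le12D/C\le12\rho^{1-1/p}\operatorname{dev}(y).$$

Finally, (3) gives $\rho^{1-1/p}\le2\phi_p(\rho)$. □

## IV. Theoretical Evaluation

### A. Matching Lower Bounds

The next result adapts the usual indistinguishability argument [4], [13] to label patterns.

**Theorem 2.** *Fix p, f and a label pattern with 0 < ρ < 1. Consider any randomized algorithm, with any T and K, that may know f and the pattern up to a renaming of the workers. There are an instance satisfying Assumption 1 and an attack for which*

$$\mathbb E\|\nabla F(\hat x)\|^2\ge\min\{2L\Delta,\ \phi_p(\rho)^2\zeta^2\}. \tag{18}$$

*If (p, ρ) is admissible, the minimax error therefore converges to exactly this value as T → ∞.*

*Proof.* Let r² be the right side of (18). Let S attain the maximum in (2), and put $U=\{c:\mathcal H_c\subseteq S\}$. Take d = 1, $x_1=0$, exact gradients, and

$$F_c^\pm(x)=\tfrac L2x^2\pm\tfrac r\rho\,x\,\mathbf 1\{c\in U\},\qquad\text{so that}\qquad F^\pm(x)=\tfrac L2x^2\pm rx.$$

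The initial gap is $r^2/(2L)\le\Delta$. The class deviations are $r(1-\rho)/\rho$ on U and r elsewhere, so their p-th power mean is $r/\phi_p(\rho)\le\zeta$.

Give each worker in S a twin that declares the same classes, and let S′ be the set of twins. Any further corrupted workers declare nothing. Workers in $\mathcal H$ answer according to $F_c^+$, and the twins answer according to $F_c^-$.

These messages arise from $F^+$ with S′ corrupted. They also arise from $F^-$ with S corrupted and S′ honest, because no worker in $\mathcal H\setminus S$ holds a class in U. Thus $\hat x$ has the same law in both cases. Now (18) follows from

$$\tfrac12\big[(L\hat x+r)^2+(L\hat x-r)^2\big]\ge r^2.$$

For the matching upper bound, use Corollary 1(i), or output $x_1$ when 2LΔ is the smaller term. □

In particular, for ζ > 0, an honest majority in every class is necessary and sufficient for exact convergence.

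The leading term of (17) is also optimal. Arjevani et al. [21] prove that, for ε at most a small constant times $\sqrt{L\Delta}$, every randomized algorithm needs $\Omega(L\Delta\sigma^2/\epsilon^4)$ unbiased gradients of variance σ² to guarantee $\mathbb E\|\nabla F(\hat x)\|\le\epsilon$ on all L-smooth functions with initial gap Δ, in sufficiently high dimension. Take $F_c=F$ and $n_c=m$ for all c, with no attackers. Then T rounds supply at most mKT gradients, so $T=\Omega(L\Delta\sigma^2/(mK\epsilon^4))$.

### B. Comparison with Separate Aggregation

Suppose that $f\ge\max_cn_c$ and that each class is aggregated separately by a permutation-invariant rule. Give all classes the same loss $\frac L2x^2\pm\sqrt{2L\Delta}\,x$. In class c, let $n_c$ attackers answer according to the opposite sign. Each aggregator sees the same multiset under both signs. The worst-case error is therefore at least 2LΔ, although there is no noise and no heterogeneity. Joint aggregation avoids this failure, as two examples with p = ∞ show.

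**Three labels per worker.** Take ten classes and 120 honest workers, one for each triple of classes. Any k classes together have $120-\binom{10-k}3$ honest holders. This gives Table I, where we assume $2L\Delta\ge\zeta^2$.

TABLE I: Limiting squared gradient norm.

| Attackers f | Exposure ρ | Bound (1) of [1] | Exact floor |
|---|---|---|---|
| 1–35 | 0 | 4λσ² | 0 |
| 36–63 | 1/10 | none | ζ²/81 |
| 64–84 | 2/10 | none | ζ²/16 |
| 85–99 | 3/10 | none | 9ζ²/49 |

**Many rare classes.** Take h > f honest workers, with one class for each m-subset of them. Separate aggregation fails at f = m. In contrast, $\rho=\binom fm/\binom hm\le(f/h)^m$. For a fixed ratio f/h, the floor thus decays exponentially in m.

### C. The Range of Validity

For p = ∞, the guarantee $\phi_p(\rho)^2\zeta^2$ cannot extend to all ρ < 1. Take unit vectors with $z_1+z_2+z_3=0$, four classes, $x_1=0$ and $2L\Delta\ge1$. In instance $j\in\{1,2,3\}$, each class $l\in\{1,2,3\}\setminus\{j\}$ has gradient $Lx-z_l/2$. Classes j and 4 have gradient $Lx+7z_j/4$. Then $\nabla F(x)=Lx+z_j$ and ζ² = 3/4.

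Let three single-class workers report each of the three gradients $Lx-z_l/2$, and let one worker report each of the six remaining class gradients. These fifteen workers fit all three instances, with f = 7 and ρ = 3/4. A server that knows only f and u cannot tell the instances apart. Since $\frac13\sum_j\|L\hat x+z_j\|^2\ge1$, its error on some instance is at least 4ζ²/3, whereas $\phi_\infty(3/4)=1$.

## V. Conclusion

We determined the exact error floor of class-wise Byzantine-robust learning for every label pattern with ρ ≤ 1/2, and for every pattern with ρ < 1 when p ≤ 2. The floor depends on the pattern only through its exposure, and it does not depend on the gradient noise. With an honest majority in each class, the floor is zero and the leading term of the rate is optimal. It remains open to find the floor for p > 2 and ρ > 1/2, to attain the exact constant in polynomial time, and to sharpen the lower-order terms. We have not evaluated the method experimentally.
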